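\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{ExampleDef}{Example}[section]
\newenvironment{example}{\begin{ExampleDef}\rm}{\hfill$\Box$\end{ExampleDef}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\begin{center}
{\Large \bf A Short Convergence Proof for MinMax Networks \par} \vspace{1.5em}
\vspace{2em}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A MinMax network is a sum of minima and maxima of affine functions. The main theorem of Lohmiller, Gassert and Slotine on these networks states that constrained gradient learning converges globally and exponentially, at the rates of the individual linear regions. Its derivation differentiates the constrained step across the edges of the regions.

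This paper gives an elementary proof, which follows the cost along a single run:
\begin{itemize}
\item Within a region, one completion of squares shows that each step multiplies the excess cost by at most the square of the local rate.
\item There are finitely many regions, so after some time the run only uses regions to which it will return. Comparing each iterate with the later ones in its region then gives convergence, however often the region changes.
\end{itemize}
Several clauses of the original statement are false as printed. We prove a corrected statement and show by examples that each correction is necessary. The proof also gives exponential convergence when the largest singular value equals $1$, a case in which the original rate gives no decay.
\end{abstract}

\section{Introduction}

This paper is concerned with the convergence theorem for the MinMax networks of \cite{LGS},
\begin{equation}
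\hat y(x)=\sum_{j=1}^{J}\hat y_j(x),\qquad
\hat y_j=\min_{k\le K_j} z_{jk}\ \text{ or }\ \hat y_j=\max_{k\le K_j} z_{jk},\qquad z_{jk}=x^\top w_{jk},
\label{eq:net}
\end{equation}
where one coordinate of the input $x$ is the constant $1$. Once we fix which basic neuron $z_{jk}$ is selected in each neuron at each measurement, the weight vector $W=(w_{jk})$ ranges over a polyhedron, and the cost there has the form $V=\frac12|BW-b|^2$. A learning step is a gradient step, corrected by Lagrange multipliers so that it stays in this polyhedron. From an edge, the next step may use another polyhedron.

Theorem 2 of \cite{LGS} asserts global exponential convergence to $\nabla V=0$, at a rate given by the extreme singular values of either of the matrices
\begin{equation}
I-B^\top B,\qquad I-BB^\top . \label{eq:two}
\end{equation}
It adds that the equilibrium is unique or global when the largest singular value is below $1$. It is derived from a general constrained contraction theorem, by means of virtual displacements and Dirac impulses at the edges. We neither use nor reprove that auxiliary theorem.

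In one fixed polyhedron the step is the gradient projection of \cite{Goldstein,LP}, and the contraction of distances is classical. The difficulty lies in the changes of polyhedron. Each has its own equilibria, so the distance estimates cannot be chained. The cost, however, is common to all of them, and we therefore contract the cost. Related problems with finitely many pieces have been treated by local fixed point theory \cite{DT}, by the calculus of Kurdyka--{\L}ojasiewicz exponents \cite{LiPong}, and by error bounds on bounded level sets \cite{XZZ}. The proof below needs none of these theories, and it yields the rates of the linear regions themselves.

Read literally, Theorem 2 of \cite{LGS} is false, so we say at once what has to change.
\begin{itemize}
\item At a limit on an edge, $\nabla V$ is balanced by the multipliers and need not vanish. The lower bound by the smallest singular value can also fail there (Example \ref{ex:edge}).
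\item On an edge, the second matrix in (\ref{eq:two}) has to include the projector onto the edge (Example \ref{ex:half}).
\item Uniqueness holds within one polyhedron only (Example \ref{ex:two}), and the time at which the final decay begins depends on the run (Example \ref{ex:late}).
\item With time-varying measurements, runs that use the same polyhedra contract towards each other, but they need not approach an equilibrium (Example \ref{ex:time}).
\end{itemize}

Section \ref{sec:one} treats one step in one polyhedron. Section \ref{sec:learn} deduces the learning theorem with these corrections and gives the examples. In both sections the theorem is stated after its proof.

\section{Discrete-time constrained least squares}\label{sec:one}

Consider a non-empty polyhedron and a quadratic cost
$$
C=\{W\in\mathbb R^n:\ g_l^\top W+h_l\le0,\ l=1,\dots,L\},\qquad V(W)=\tfrac12|BW-b|^2 .
$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the largest singular value, and we put $F=I-B^\top B$.

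\begin{definition}\label{def:step}
For $Y\in C$ let $\A(Y)=\{l: g_l^\top Y+h_l=0\}$. A constrained step from $W$ is a point $W^+\in C$ of the form
\begin{equation}
W^+=W-\nabla V(W)+\sum_{l\in\A(W^+)}\lambda_l g_l,\qquad \lambda_l\le0. \label{eq:step}
\end{equation}
\end{definition}
In \cite{LGS} the multipliers are further selected by a linear program. Every step allowed there satisfies Definition \ref{def:step}, and we use nothing else about it.

If $Y\in C$ and $l\in\A(W^+)$, then $g_l^\top(Y-W^+)\le0$. Hence
\begin{equation}
\big(W^+-W+\nabla V(W)\big)^\top(Y-W^+)\ge0\qquad\text{for all }Y\in C. \label{eq:vi}
\end{equation}
This says that $W^+$ is the point of $C$ nearest to $W-\nabla V(W)$. Conversely, the nearest point has the form (\ref{eq:step}) by the Lagrange multiplier rule for linear inequalities. So the step exists and is unique.

Two classical estimates follow at once. For steps from $W$ and $U$, put $\delta=W-U$ and $\delta^+=W^+-U^+$. Test (\ref{eq:vi}) for each step at the endpoint of the other, and add. This gives $|\delta^+|^2\le(F\delta)^\top\delta^+$, so
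\begin{equation}
|W^+-U^+|\le\|F\|\,|W-U|. \label{eq:contr}
\end{equation}
From now on let $W\in C$. With $d=W^+-W$, the choice $Y=W$ in (\ref{eq:vi}) gives $\nabla V(W)^\top d\le-|d|^2$. Since $V(W^+)-V(W)=\nabla V(W)^\top d+\frac12|Bd|^2$, we obtain
\begin{equation}
V(W)-V(W^+)\ge\big(1-\tfrac12\|B\|^2\big)\,|W^+-W|^2. \label{eq:descent}
\end{equation}

We now assume $\|B\|^2<2$ and define the rate of the polyhedron.

\begin{definition}\label{def:rate}
The tangential space at $X\in C$ is $\T(X)=\{e: g_l^\top e=0 \text{ for } l\in\A(X)\}$. Let $P$ range over the identity and the orthogonal projectors onto these finitely many spaces. The local rate $\rho$ is the largest modulus of an eigenvalue other than $1$ of the matrices
\begin{equation}
I-PB^\top BP,\qquad\text{or equivalently}\qquad I-BPB^\top , \label{eq:twoP}
\end{equation}
and $\rho=0$ if there is no such eigenvalue.
\end{definition}
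These eigenvalues are the numbers $1-\mu$, where $\mu$ is a non-zero eigenvalue of $PB^\top BP$. Each such $\mu$ equals $|Be|^2$ for a unit vector $e$. Thus $\rho<1$ always, and $\rho=\|F\|$ whenever $\|F\|<1$. We use only two properties of $\rho$, both immediate from the spectral theorem:
\begin{align}
&\rho I+F \text{ is positive semi-definite}, \label{eq:low}\\
&|Be|^2\ge(1-\rho)|e|^2\quad\text{if } e\in\T(X) \text{ and } e\perp\T(X)\cap\ker B. \label{eq:up}
\end{align}

The central claim is
\begin{equation}
V(W^+)-V(Y)\le\rho^2\big(V(W)-V(Y)\big)\qquad\text{for all }Y\in C. \label{eq:main}
\end{equation}
Properties (\ref{eq:low}) and (\ref{eq:up}) persist when $\rho$ is increased. We may therefore assume $\rho>0$ and obtain $\rho=0$ as a limit.

Put $u=W-Y$ and $v=W^+-Y$, so that $\nabla V(W)=\nabla V(Y)+(I-F)u$. Testing (\ref{eq:vi}) at the point $Y+\rho^2u\in C$ gives
$$
\nabla V(Y)^\top(v-\rho^2u)\le(Fu-v)^\top(v-\rho^2u).
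$$
Expand $V$ around $Y$. The left side of (\ref{eq:main}) minus the right side is then
\begin{align}
&\nabla V(Y)^\top(v-\rho^2u)+\tfrac12v^\top(I-F)v-\tfrac12\rho^2u^\top(I-F)u \nonumber\\
&\quad\le-\tfrac12v^\top(I+F)v+v^\top(F+\rho^2I)u-\tfrac12\rho^2u^\top(I+F)u \nonumber\\
&\quad=-\tfrac{1+\rho}{4\rho}(v-\rho u)^\top(\rho I+F)(v-\rho u)
-\tfrac{1-\rho}{4\rho}(v+\rho u)^\top(\rho I-F)(v+\rho u). \label{eq:squares}
\end{align}
If $\|F\|<1$, both matrices $\rho I\pm F$ are positive semi-definite, and (\ref{eq:main}) is proved.

It remains to allow $B$ to have a kernel. The first term of (\ref{eq:squares}) is still non-positive by (\ref{eq:low}). For the second, write $v+\rho u=(1+\rho)(Z-Y)$ with $Z=(W^++\rho W)/(1+\rho)\in C$. Since $\rho I-F=B^\top B-(1-\rho)I$, that term is non-positive if $\sqrt{1-\rho}\,|Y-Z|\le|B(Y-Z)|$. Now (\ref{eq:main}) depends on $Y$ only through $BY$. So it suffices to find $X\in C$, to be used in place of $Y$, with $BX=BY$ and
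\begin{equation}
\sqrt{1-\rho}\,|X-Z|+|B(Y-X)|\le|B(Y-Z)|. \label{eq:budget}
\end{equation}

The points $X\in C$ satisfying (\ref{eq:budget}) form a compact set containing $Z$. Choose one for which $r=B(Y-X)$ is shortest, and suppose $r\ne0$. Let $e$ be the shortest solution of
\begin{equation}
Be=r,\qquad g_l^\top e\le0\ \text{ for } l\in\A(X). \label{eq:dir}
\end{equation}
Solutions exist, because $Y-X$ is one. For small $t\in(0,1)$ the point $X+te$ lies in $C$ and has the active set $\{l\in\A(X):g_l^\top e=0\}$. In particular $e\in\T(X+te)$. Adding to $e$ any small vector of $\T(X+te)\cap\ker B$ preserves (\ref{eq:dir}), so $e$, being shortest, is orthogonal to this space. By (\ref{eq:up}), $\sqrt{1-\rho}\,|e|\le|r|$. Moving from $X$ to $X+te$ thus raises the first term of (\ref{eq:budget}) by at most $t|r|$ and lowers the second by exactly $t|r|$. This contradicts the choice of $X$, so $r=0$.

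We have proved the following.

\begin{theorem}\label{th:one}
The constrained step (\ref{eq:step}) satisfies (\ref{eq:contr}) for all $W,U$, and (\ref{eq:descent}) for all $W\in C$. If $\|B\|^2<2$, then the local rate $\rho$ of Definition \ref{def:rate} is less than $1$, and
$$
V(W^+)-V(Y)\le\rho^2\big(V(W)-V(Y)\big)\qquad\text{for all }W,Y\in C.
$$
\end{theorem}

Note that for $\|F\|<1$ this estimate is a special case of Theorem 3.3 of Taylor, Hendrickx and Glineur \cite{THG}, the closest earlier result. Their proof covers all smooth strongly convex costs, and combines five inequalities in each of two step size regimes. The weights $\rho^2$ and $1-\rho^2$ of our test point occur among their multipliers. The advantage of (\ref{eq:squares}) is that it needs positive curvature along the single vector $Z-Y$ only, which is why $B$ may be singular.

The existence of $X$ is a form of Hoffman's bound \cite{Hoffman}, and the idea of proving it by advancing along a short feasible direction appears in \cite{PVZ}. Exponential convergence in one polyhedron without strong convexity goes back to \cite{LT}; see \cite{NNG,ZZ} for rates under growth conditions. Matrices restricted to a tangential space give the local asymptotic rates in \cite{VR}.

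\section{Exponentially stable MinMax learning}\label{sec:learn}

Take measurements $(x_m,y_m)$ with weights $\alpha_m\ge0$, $m=1,\dots,M$. The cost of the network (\ref{eq:net}) is the continuous function
$$
V(W)=\frac12\sum_{m=1}^M\alpha_m^2\big(\hat y(x_m)-y_m\big)^2 .
$$
A \emph{pattern} $p$ selects an index $k^*=k^*(j,m)$ for every neuron and measurement. Its polyhedron $C_p$ is given by
$$
x_m^\top(w_{jk^*}-w_{jk})\le0\ \text{ for $\min$ neurons},\qquad
x_m^\top(w_{jk}-w_{jk^*})\le0\ \text{ for $\max$ neurons},
$$
for all $j$, $m$ and $k\ne k^*$. We say that $W\in C_p$ lies \emph{on an edge} if one of these constraints is active. Let row $m$ of $B_p$ contain $\alpha_mx_m^\top$ in each block $(j,k^*(j,m))$ and zeros elsewhere, and let $b_m=\alpha_my_m$. Then
$$
V(W)=V_p(W):=\tfrac12|B_pW-b|^2\qquad\text{for }W\in C_p ,
$$
and the two matrices in Theorem 2 of \cite{LGS} are (\ref{eq:two}) with $B=B_p$.

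A \emph{run} starts at any $W^0$. At time $i$ it chooses any pattern $p_i$ with $W^i\in C_{p_i}$, and takes for $W^{i+1}$ the constrained step for $V_{p_i}$ in $C_{p_i}$. This is the learning law of \cite{LGS}, with an arbitrary rule for choosing a side at an edge.

Assume $\|B_p\|^2<2$ for the patterns used. Call a pattern \emph{recurrent} if it is used infinitely often. There are finitely many patterns, so from some time $i_0$ on only recurrent ones are used. With $\rho_p$ the local rate of $(B_p,C_p)$, put
\begin{equation}
\rho=\max_{p\text{ recurrent}}\rho_p<1,\qquad
\kappa=\min_{p\text{ recurrent}}\big(1-\tfrac12\|B_p\|^2\big)>0. \label{eq:const}
\end{equation}

Both ends of step $i$ lie in $C_{p_i}$, where $V=V_{p_i}$. By (\ref{eq:descent}), $V(W^i)$ therefore decreases to a limit $V^\infty\ge0$. Fix $i\ge i_0$. There are arbitrarily late times $s$ with $W^s\in C_{p_i}$. Take $Y=W^s$ in (\ref{eq:main}) and let $s\to\infty$ to get
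\begin{equation}
V(W^{i+1})-V^\infty\le\rho^2\big(V(W^i)-V^\infty\big). \label{eq:cost}
\end{equation}
By (\ref{eq:descent}) again, $\kappa|W^{i+1}-W^i|^2\le V(W^i)-V^\infty\le\rho^{2(i-i_0)}V(W^0)$. Summing a geometric series shows that $W^i$ has a limit $W^\infty$, with $V(W^\infty)=V^\infty$ and
\begin{equation}
|W^i-W^\infty|\le\frac{\rho^{\,i-i_0}}{1-\rho}\sqrt{V(W^0)/\kappa}. \label{eq:weights}
\end{equation}

To identify the limit, let $i\to\infty$ through the times at which a recurrent pattern $p$ is used. Then $W^\infty\in C_p$, and (\ref{eq:main}) gives $(1-\rho_p^2)(V^\infty-V(Y))\le0$ for all $Y\in C_p$. So $W^\infty$ minimizes $V$ on $C_p$. By (\ref{eq:descent}) the step of $p$ leaves it fixed, that is,
\begin{equation}
\nabla V_p(W^\infty)=\sum_{l\in\A(W^\infty)}\lambda_lg_l,\qquad\lambda_l\le0. \label{eq:kkt}
\end{equation}
If $\|I-B_p^\top B_p\|<1$, this step has no other fixed point, by (\ref{eq:contr}). If $\|I-B_pB_p^\top\|<1$, then $B_p^\top$ is injective, so $\nabla V_p=B_p^\top(B_pW-b)$ vanishes only where $V_p=0$.

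Finally, let $\delta^i$ be the difference of two runs that use the same $B$, $b$ and $C$ at time $i$. Estimate (\ref{eq:contr}) concerns a single step, so it applies even if these data vary with time. If the multipliers of both steps vanish, subtracting the two equations (\ref{eq:step}) gives
\begin{equation}
\delta^{i+1}=(I-B^\top B)\,\delta^i,\qquad B\delta^{i+1}=(I-BB^\top)\,B\delta^i. \label{eq:lin}
\end{equation}
If $W^\infty$ lies on no edge, then near it the pattern is unique and no constraint is active. So (\ref{eq:lin}) eventually applies to $W^i$ and the constant run $W^\infty$.

This completes the proof of the learning theorem.

\begin{theorem}\label{th:main}
Consider any run of the MinMax learning law with static measurements and weights $\alpha_m$, from any initial point and with any choices at the edges. Assume $\|B_p\|^2<2$ for the patterns used.
\begin{enumerate}
\item The run converges exponentially. From a finite time $i_0$ on, the cost and the weights satisfy (\ref{eq:cost}) and (\ref{eq:weights}), where $\rho<1$ is the largest local rate (\ref{eq:const}) of a recurrent pattern.
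\item For every recurrent $p$, the limit minimizes $V$ on $C_p$ and satisfies (\ref{eq:kkt}). If it lies on no edge, then $\nabla V(W^\infty)=0$, and $\delta^i=W^i-W^\infty$ obeys (\ref{eq:lin}) for all large $i$.
\item Let $p$ be recurrent. If $I-B_p^\top B_p$ has largest singular value $\sigma<1$, then $\rho_p=\sigma$ and $W^\infty$ is the unique equilibrium of $p$. If $I-B_pB_p^\top$ has largest singular value below $1$, then every point of $C_p$ with $\nabla V_p=0$ is a global minimum, with $V=0$.
\end{enumerate}
For arbitrary, possibly time-varying, measurements and weights $\alpha_m$ the following holds.
\begin{enumerate}
\setcounter{enumi}{3}
\item Two runs that use the same $B$, $b$ and $C$ at time $i$ satisfy $|\delta^{i+1}|\le\|I-B^\top B\|\,|\delta^i|$. If their multipliers vanish, then (\ref{eq:lin}) holds, so $|\delta|$ and $|B\delta|$ change by factors between the smallest and the largest singular value of the respective matrix in (\ref{eq:two}).
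\end{enumerate}
\end{theorem}

Note that $\|B_p\|^2<2$ holds whenever either matrix in (\ref{eq:two}) has largest singular value below $1$. It holds for all patterns if $J\sum_m\alpha_m^2|x_m|^2<2$, since the left side is the trace of $B_p^\top B_p$. It is needed even for one linear neuron, where an eigenvalue $\mu\ge2$ of $B^\top B$ gives a mode with factor $|1-\mu|\ge1$.

Note also that for $J\ge2$ the matrix $I-B_p^\top B_p$ always has the eigenvalue $1$. Indeed, a vector can be added to all basic neurons of one neuron and subtracted from all those of another without changing $\hat y$. Part 1 still gives a rate below $1$ for these networks.

The examples below justify the corrections listed in the Introduction. The input is $x=(1,\xi)$ with a scalar $\xi$, and any finite list of values is interpolated by a piece-wise linear target. The first four examples use $\hat y=\max(z_1,z_2)$. Examples \ref{ex:edge}, \ref{ex:two} and \ref{ex:late} use $\xi=-2,-1,0,1,2$ and $\alpha_m=\alpha=\frac14$. In these three the trace of $B^\top B$ is $\frac{15}{16}$ and each basic neuron receives at least two measurements, so all eigenvalues of $F=I-B^\top B$ lie in $(0,1)$.

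\begin{example}\label{ex:edge}
Let $y=(1,3,-2,3,1)$, and let $W^*$ be given by $z_1=-\xi$, $z_2=\xi$. The errors $\hat y-y$ are $(1,-2,2,-2,1)$, and there is a tie at $\xi=0$. Assign this measurement to $z_1$, with the constraint $g^\top W=z_2(0)-z_1(0)\le0$. The gradient has the entries $\alpha^2$ and $-\alpha^2$ for the two offsets and $0$ for the slopes, so
$$
\nabla V_p(W^*)=-\alpha^2g\ne0.
$$
The multiplier $\lambda=-\alpha^2$ keeps $W^*$ fixed. By symmetry, $W^*$ is also fixed under the other assignment. Hence the gradient does not tend to zero under any rule at the edge.

For small $\varepsilon>0$, the point $W^0=W^*-\varepsilon F^{-1}g$ lies in the interior of $C_p$. Its gradient step ends at $W^*+(\alpha^2-\varepsilon)g$, so $W^1=W^*$. The distance drops to zero in one step, although the smallest singular value of $F$ is positive.
\end{example}

\begin{example}\label{ex:half}
Take the single measurement $\xi=0$, $y=0$ with weight $1$. Then $I-BB^\top=0$, which would predict zero error after one step. Start with the offsets $(c,c)$, $c>0$. The gradient step leads to $(0,c)$ or $(c,0)$, and the constrained step leads to $(c/2,c/2)$ in either case. The error is only halved. On the edge we have $I-BPB^\top=\frac12$, so $\rho=\frac12$ and (\ref{eq:cost}) holds with equality.
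\end{example}

\begin{example}\label{ex:two}
Let $y=(12,0,0,0,6)$, and consider the two networks
$$
\max(-12\xi-12,\ 3\xi-1),\qquad \max(-6\xi-2,\ 6\xi-6).
$$
Their errors are $(0,0,-1,2,-1)$ and $(-2,4,-2,0,0)$. Neither lies on an edge, and both have $\nabla V=0$ and $\|F\|<1$. Their costs are $3\alpha^2$ and $12\alpha^2$. So the second equilibrium is neither unique nor a global minimum, and runs with different patterns need not approach each other.
\end{example}

\begin{example}\label{ex:late}
Let $y=(12,0,0,0,2)$, and let $W^*$ be given by $z_1=-6\xi-2$, $z_2=2\xi-2$. There is a tie at $\xi=0$. Let the patterns $p$ and $q$ assign it to $z_1$ and $z_2$ respectively. Then $\nabla V_p(W^*)=0$, so $V\ge V(W^*)=12\alpha^2$ on $C_p$. The network $\max(-12\xi-12,\,2\xi-2)$ lies in $C_q$ and has cost $2\alpha^2$.

The block of $B_p^\top B_p$ for $z_1$ is $\alpha^2\left(\begin{smallmatrix}3&-3\\-3&5\end{smallmatrix}\right)$. On this block $F$ has eigenvalues $0<\beta_1<\beta_2<1$, with eigenvectors $e_1,e_2$ that we scale to have offset $1$. For an integer $\tau\ge1$, consider the unconstrained iterates
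$$
W^i=W^*+\varepsilon\big(\beta_1^ie_1-(\beta_1/\beta_2)^\tau\beta_2^ie_2\big),\qquad 0\le i\le\tau .
$$
The difference $z_1(0)-z_2(0)$ is positive for $i<\tau$ and zero for $i=\tau$. For a small $\varepsilon>0$ independent of $\tau$, the other constraints stay inactive, so these points form a run with pattern $p$. At time $\tau$ let the run switch to $q$. By (\ref{eq:main}), its cost then falls by at least $10\alpha^2(1-\rho_q^2)$ in one step. A drop of fixed size can thus occur arbitrarily late, from a bounded set of initial points. No estimate (\ref{eq:cost}) with $i_0$ independent of the run is possible.
\end{example}

\begin{example}\label{ex:time}
Train one linear neuron on $y=|\xi|$ with $\alpha_m=\frac14$, using the batches $\xi\in\{-2,-1\}$ and $\xi\in\{1,2\}$ in turn. Both have $\|F\|<1$. If the gradients tended to zero, the even iterates would tend to $z=-\xi$ and the odd ones to $z=\xi$, while the steps between them would tend to zero. This is impossible.
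\end{example}

\section{Summary}

The convergence of MinMax learning rests on two facts.
\begin{itemize}
\item One constrained step multiplies the excess cost by at most $\rho^2$ (Theorem \ref{th:one}). This follows from the identity (\ref{eq:squares}), together with one minimization argument when $B$ has a kernel.
\item After a finite time, every polyhedron in use contains arbitrarily late iterates. Taking these as comparison points carries the local rate over to the whole run (Theorem \ref{th:main}).
\end{itemize}
For static measurements this confirms the central assertion of \cite{LGS}: every run converges exponentially, at the rates of the linear regions and their edges. The limit is optimal in each polyhedron that the run keeps using. As Example \ref{ex:two} shows, whether it is globally optimal can depend on the initial weights.

\end{document}
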